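# The number of observationally equivalent linear, non-gaussian causal models with latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear, non-gaussian causal model has confounding latent variables, several models may fit the same distribution. Hoyer, Shimizu and Kerminen (2006) showed that with $n$ observed and $h$ hidden variables there are at most $\binom{n+h}{h}$ such models in canonical form. Later work counted exactly those among them which are stable (faithful). In this contribution we count all of them. We prove that for $h\ge n^{4/3}$ the largest possible number is $\binom{n+h-1}{h}\exp(-\Theta(n^{1/3}))$. For every model with $h\ge n$, and for every stable generating model, we improve the original bound by a factor superpolynomial in $\min(n,h)$. We also show how to list the equivalent models from the ICA basis with polynomial delay, without assuming stability.

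## 1 Introduction

A causal model predicts the outcome of interventions. When only observational data are available, models with different predictions may explain the data equally well. One then wants to know how many such models there can be, and how to find them.

For linear acyclic models with non-gaussian disturbances and no hidden variables there is just one (Shimizu et al., 2006). Hoyer, Shimizu and Kerminen (2006) allowed hidden confounders. They observed that independent component analysis (ICA) determines the $n+h$ columns of the mixing matrix, but not which $h$ of them belong to the hidden variables. Hence at most $\binom{n+h}{h}$ canonical models fit the data. Their algorithm tries every choice, and retains those which give an acyclic and *stable* model, meaning one in which no causal effects cancel.

Subsequent work has narrowed the set of candidates by assumptions of this kind. Salehkaleybar et al. (2020) showed that the stable models equivalent to a stable model number exactly $\prod_i d_i$, where $d_i$ counts the variables with the same observed descendants as $x_i$, and they enumerate these efficiently. Adams et al. (2021), Yang et al. (2022) and Schkoda et al. (2024) obtain smaller classes under stronger faithfulness, genericity or sparsity conditions. Dai et al. (2026) characterize when two graphs generate the same family of distributions.

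These results do not count all the models which fit a given distribution. The unstable ones fit exactly as well as the stable ones, and they can exist even when the generating model has generic coefficients. To our knowledge, the binomial coefficient has remained the best published bound on the total. In the present paper we improve it, and show that the new bound has the right order when there are many confounders.

Sections 2 and 3 define the models and state the main result. Section 4 shows how to obtain the equivalent models from the ICA basis. Sections 5 and 6 prove the upper and lower bounds. Finally, Sections 7 and 8 describe what remains open and give conclusions.

## 2 Linear causal models

Hoyer et al. (2006) showed that the latent variables may be taken to have no parents, without changing the observed distribution or the causal effects among the observed variables. We therefore consider processes with the following properties.

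1. The $n\ge2$ observed variables $\mathbf x$ and the $h\ge1$ latent variables $\mathbf z$ satisfy
$$\mathbf x=\mathbf B\mathbf x+\boldsymbol\Lambda\mathbf z+\mathbf e+\mathbf c,$$
where $\mathbf c$ is constant.
2. The matrix $\mathbf B$ is *acyclic*: some ordering of the variables makes it strictly triangular.
3. The $n+h$ components of $\mathbf e$ and $\mathbf z$ are independent, non-constant and non-gaussian.

Up to a constant, $\mathbf x$ is the image of $(\mathbf e,\mathbf z)$ under the *mixing matrix*
$$\mathbf A=(\mathbf I-\mathbf B)^{-1}[\,\mathbf I\;\;\boldsymbol\Lambda\,].$$

The model is *stable* if every variable, observed or latent, has a non-zero total effect on each of its descendants. We count a variable among its own descendants. In a stable model, the non-zero entries of a column of $\mathbf A$ thus mark exactly the observed descendants of the corresponding variable. Stability is assumed only where we say so.

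## 3 Canonical models

A model is *canonical* if each column of $\boldsymbol\Lambda$ has at least two non-zero entries and no two of these columns are proportional. Equivalently, the columns of $\mathbf A$ are non-zero and pairwise non-proportional. Two models are *observationally equivalent* if they give $\mathbf x$ the same distribution.

Consider the stable model $x_1=z+e_1$, $x_2=z+e_2$. Putting $z'=e_1$ and $e_1'=z$, we can also write
$$x_1=z'+e_1',\qquad x_2=x_1-z'+e_2 .$$
In this second model $x_1$ causes $x_2$, and the effects of $z'$ on $x_2$ cancel. By symmetry there is a third model, in which $x_2$ causes $x_1$. Only the first of the three is stable.

For a canonical model, let $N$ be the number of canonical models observationally equivalent to it. We count coefficients: two models are regarded as the same if they have the same $\mathbf B$, and the same $\boldsymbol\Lambda$ up to the order and scale of its columns. Write
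$$G=\binom{n+h-1}{h},\qquad r=\min(n,h),\qquad s=\max(n,h),$$
$$\tau=\min(s/r,\;r^{1/3}),\qquad \Phi=\tau\log^2(er/\tau^3).$$

**Theorem.** *There are absolute constants $c,C>0$ such that the following hold for canonical models with $n$ observed and $h$ latent variables.*

*(a) If $h\ge n$, or if the generating model is stable, then*
$$N\le C\,G\,e^{-c\Phi}.$$

*(b) For all $n$ and $h$, some model has $N\ge G\,e^{-Cn^{1/3}}$.*

*(c) For all $n$ and $h$, some stable model with $\mathbf B=\mathbf 0$ has $N\ge G\,e^{-C(r^{1/3}+r^2/s)}$.*

If $s\ge r^{4/3}$ then $\Phi=r^{1/3}$. The bounds therefore match, up to the constant in the exponent, in two ranges:
$$\max N=\binom{n+h-1}{h}e^{-\Theta(n^{1/3})}\qquad(h\ge n^{4/3},\ n\to\infty),$$
$$\max_{\text{stable generating models}} N=\binom{n+h-1}{h}e^{-\Theta(r^{1/3})}\qquad(s\ge r^{5/3},\ r\to\infty).$$

By separating the cases $\tau\le r^{1/6}$ and $\tau>r^{1/6}$, we see that always
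$$\Phi\ge\min\left(\tfrac14\log^2r,\;r^{1/6}\right).\tag{1}$$
Since $G=\frac{n}{n+h}\binom{n+h}{h}$, part (a) improves the binomial bound by more than any power of $r$. The constants we obtain are poor, so this is an asymptotic improvement.

For comparison, the number $\prod_i d_i$ of stable equivalents is at most $(1+h/n)^n$. At $h=n$ this is $2^n$, whereas (b) gives $4^{n-O(n^{1/3})}$ models. For the models in (c), the number of stable equivalents is one.

## 4 Model estimation

### 4.1 From the ICA basis to the models

We use the identifiability of overcomplete ICA (Kagan et al., 1973, Theorem 10.3.1; Eriksson and Koivunen, 2004) in the following form. Suppose that $\mathbf A\mathbf s+\mathbf a$ and $\mathbf A'\mathbf s'+\mathbf a'$ have the same distribution, where $\mathbf a,\mathbf a'$ are constant and each of $\mathbf s,\mathbf s'$ has independent, non-constant, non-gaussian components. If neither matrix has a zero column or two proportional columns, then $\mathbf A'$ equals $\mathbf A$ up to the order and scale of its columns.

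Only the positions of the zeros of $\mathbf A$ will matter. A *pattern* consists of a finite set $V$ of rows and finitely many columns, each with a *support* contained in $V$. Supports may be empty or repeated. In the pattern of a matrix, the support of a column is the set of rows where it is non-zero.

For a set $U$ of columns, let $V(U)$ be the union of their supports. We call $U$ *triangular* if it can be ordered so that each column contains exactly one row, its *pivot*, which lies in no earlier column. Then $|V(U)|=|U|$. A triangular set is *complete* if $V(U)=V$.

Complete sets correspond to the $|V|\times|V|$ submatrices which row and column permutations make triangular with non-zero diagonal. The pivots of a complete set do not depend on the ordering, because the determinant of such a submatrix has only one non-zero term.

A column is *available* at a triangular set $U$ if exactly one of its rows, its *target*, lies outside $V(U)$. Adding an available column keeps $U$ triangular. The first statement below is an exchange property of the kind studied for greedoids (Korte et al., 1991).

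**Lemma 1.** *Let $U$ and $T$ be triangular.*

*(i) If $V(T)\not\subseteq V(U)$, and in particular if $|T|>|U|$, then some column of $T$ is available at $U$.*

*(ii) If $U\subseteq T$, no column of $T\setminus U$ has its support inside $V(U)$.*

*(iii) If $U\subseteq T$ and $T$ is complete, then $T\setminus U$ is complete in the pattern obtained by deleting the rows $V(U)$.*

*Proof.* For (i), take the first column of $T$ whose support is not inside $V(U)$. All its rows except its pivot lie in earlier columns, hence in $V(U)$. For (ii), such a column would give $|U|+1$ columns of $T$ with distinct pivots in $V(U)$. For (iii), use (i) to add columns of $T$ to $U$ one at a time until all rows are covered. This uses every column of $T\setminus U$. ∎

The next lemma is the classification argument of Hoyer et al. (2006), with their stability test omitted.

**Lemma 2.** *$N$ is the number of complete sets in the pattern of $\mathbf A$. Different complete sets give different matrices $\mathbf B$.*

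*Proof.* Given a complete set $T$, place its column with pivot $i$ in position $i$, and scale it so that the pivot entry is $1$. Call the resulting matrix $\mathbf A_T$, and let $\mathbf A_{T^c}$ consist of the other columns. Put
$$\mathbf B_T=\mathbf I-\mathbf A_T^{-1},\qquad \boldsymbol\Lambda_T=\mathbf A_T^{-1}\mathbf A_{T^c}.\tag{2}$$
A simultaneous permutation of rows and columns makes $\mathbf A_T$ unit triangular, so $\mathbf B_T$ is acyclic. The mixing matrix of this model is $\mathbf A$ up to order and scale. The model is therefore canonical, and it reproduces $\mathbf x$ when the sources are reordered and rescaled accordingly. The columns of $(\mathbf I-\mathbf B_T)^{-1}$ determine $T$, since no two columns of $\mathbf A$ are proportional.

Conversely, let $(\mathbf B',\boldsymbol\Lambda')$ be an equivalent canonical model. By ICA identifiability its mixing matrix is $\mathbf A$ up to order and scale. The columns of $(\mathbf I-\mathbf B')^{-1}$ correspond to a complete set $T$, and their pivot entries are the diagonal ones, equal to $1$. Hence the model is given by (2). ∎

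### 4.2 Listing the models

Lemma 1 allows us to avoid trying all classifications of the columns. We use backtracking with a test for extendability, a standard method (Read and Tarjan, 1975).

---

**Algorithm A:** Given the basis $\mathbf A$ with exact zeros, lists all observationally equivalent canonical models.

Call the following procedure with $U=F=\emptyset$.

1. If $|U|=n$, output the model (2) for $T=U$ and return.
2. Choose a column $j\notin F$ available at $U$. Call the procedure on $(U\cup\{j\},F)$.
3. Starting from a copy of $U$, add available columns outside $F\cup\{j\}$ for as long as possible. If the result is complete, call the procedure on $(U,F\cup\{j\})$.

---

In every call, some complete set contains $U$ and avoids $F$. Indeed, Lemma 1(i) shows that the column in step 2 exists, that adding it preserves this property, and that step 3 tests the property correctly. The two branches divide the complete sets according to whether they contain $j$. Thus each model is output once, and no branch ends without output.

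The recursion has depth at most $n+h$. Keeping a count of the uncovered rows in each column, one test takes $O(n(n+h))$ operations. Including the evaluation of (2), the algorithm needs $O(n(n+h)^2)$ arithmetic operations between consecutive outputs.

## 5 The upper bound

We select columns at random and bound the probability that they form a complete set. While building a triangular set from the selected columns, we hold back a small random fraction of all columns. The fraction is so small that it rarely decides whether the construction can continue. It is nevertheless large enough that the rows of some selected column which was held back are likely to be covered by the others. By Lemma 1(ii), this cannot happen within a complete set.

Revealing a random set in two rounds is the sprinkling method of percolation theory (Ajtai et al., 1982). Comparing two selection probabilities through the number of queries made by a search is also a known device (O'Donnell and Servedio, 2007; Dewan and Muirhead, 2023).

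### 5.1 Holding back columns

Fix $0<p\le\frac12$, and let $\omega$ contain each column independently with probability $p$. Let $f(L)$ be the supremum, over all patterns with $L$ rows, of the probability that $\omega$ is a complete set.

**Lemma 3.** *Let $k$ be an integer with $\frac32pL\le k\le L$, and suppose that $y=k^3/L^2\ge4$. Then*
$$f(L)\le44\,y^{-1/4}f(L-k).$$

*Proof.* Fix a pattern with $L$ rows and an ordering of its columns.

The *search* on a set $X$ of columns starts from $U=\emptyset$. While $|U|<k$ and some available column has not been queried, it takes the first such column, queries whether it lies in $X$, and adds it to $U$ if so. By Lemma 1(i), the search reaches size $k$ if and only if $X$ contains a triangular set of size $k$.

Put $\varepsilon=y^{-1/4}k^{-1/2}$. Since $k\ge y\ge4$, we have $\varepsilon\le\frac12$. Let $H$ contain each column independently with probability $\varepsilon$, independently of $\omega$. Then $\omega'=\omega\setminus H$ contains each column independently with probability $p'=p(1-\varepsilon)$.

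*A test for $\omega$.* Run the search on $\omega'$. To answer a query, first look at $H$, and inspect membership in $\omega$ only if the column is outside $H$. There are two cases.

1. The search reaches size $k$. Inspect all columns with support inside $V(U)$. The test is passed if the only ones in $\omega$ are those of $U$.
2. The search stops earlier. Continue from the current $U$, now ignoring $H$: inspect available columns one at a time, and add those which lie in $\omega$. The test is passed, and stops, if $U$ reaches size $k$.

If $\omega$ is complete, it passes the test, by Lemma 1(ii) in the first case and Lemma 1(i) in the second.

Condition on $H$ and on the record of a passed test. The inspected members of $\omega$ are exactly the $k$ columns of $U$. The uninspected columns still lie in $\omega$ independently with probability $p$. By Lemma 1(iii), the conditional probability that $\omega$ is complete is at most $f(L-k)$. It remains to show that the test is passed with probability at most $44y^{-1/4}$.

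*Passing in the second case.* Let $\theta(q)$ be the probability that the search reaches size $k$ on a random set of density $q$. Since $\omega'\subseteq\omega$, the probability of passing in the second case is $\theta(p)-\theta(p')$.

The answers to the queries can be read from a sequence of independent Bernoulli variables, and the search never reads beyond the $k$th success. Its outcome is therefore a fixed function of $k$ independent geometric waiting times. Using $\log u\le u-1$, the Kullback–Leibler divergence between the geometric laws with parameters $p'$ and $p$ is
$$\log\frac{p'}p+\frac{1-p'}{p'}\log\frac{1-p'}{1-p}\le\frac{\varepsilon^2}{(1-\varepsilon)(1-p)}\le4\varepsilon^2 .$$
Pinsker's inequality gives
$$\theta(p)-\theta(p')\le\varepsilon\sqrt{2k}=\sqrt2\,y^{-1/4}.\tag{3}$$

*Passing in the first case.* Put $b=\lfloor 2k/(3pL)\rfloor$. The hypothesis on $k$ gives $b\ge1$, and hence $b\ge k/(3pL)$. Call a query of the search on $\omega'$ *early* if fewer than $b$ previous queries had the same target.

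There are at most $bL$ early queries, and whether a query is early is known before its answer. Hence the number $Y$ of successful early queries is stochastically dominated by a binomial variable with parameters $bL$ and $p'$. That variable has mean and variance at most $2k/3$. By Chebyshev's inequality,
$$P(Y\ge5k/6)\le24/k\le24\,y^{-1/4}.\tag{4}$$

Suppose that the search reaches size $k$ and that $Y<5k/6$. At least $k/6$ successful queries are then not early. They have distinct targets, and each was preceded by at least $b$ unsuccessful queries with its target. The columns of those unsuccessful queries have their supports inside the final $V(U)$. So at least
$$bk/6\ge k^2/(18pL)$$
columns outside $\omega'$ have their supports inside $V(U)$.

The course of the search depends only on $\omega'$. Given $\omega'$, the columns outside it lie in $\omega$ independently, each with probability $p\varepsilon/(1-p')\ge p\varepsilon$. The conditional probability of passing is therefore at most
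$$\exp\left(-\frac{\varepsilon k^2}{18L}\right)=\exp(-y^{1/4}/18)\le18\,y^{-1/4}.\tag{5}$$
Adding (3), (4) and (5) proves the lemma. ∎

### 5.2 Iterating the bound

When $p$ is small, Lemma 3 gains a constant factor for each group of about $L^{2/3}$ rows. This is the origin of the exponent $1/3$.

**Lemma 4.** *Let $r\ge1$, $1\le\tau\le r^{1/3}$ and $\Phi=\tau\log^2(er/\tau^3)$. Consider a pattern with $L_0$ rows and $m$ columns, where $r/2\le L_0\le r$ and $m\ge(1+\tau)L_0$. It has at most*
$$C_0\sqrt r\,\binom m{L_0}e^{-c_0\Phi}$$
*complete sets, where $c_0,C_0>0$ are absolute constants.*

*Proof.* Let $K=44^6$. We may assume that $r\ge(2K)^3$, since otherwise $\Phi$ is bounded and the claim holds with $C_0$ large. Put
$$p=\frac{L_0}m\le\frac1{1+\tau},\qquad \alpha=\max\left\{\frac3{2(1+\tau)},\;Kr^{-1/3}\right\},\qquad\zeta=\alpha^3r .$$
Then $\frac32p\le\alpha\le\frac34$, $\ \frac3{4\tau}\le\alpha\le\frac K\tau$, and $\zeta\ge K^3$.

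Suppose that $L\ge r/\sqrt\zeta$, and take $k=\lceil\alpha L\rceil$. Then $k^3/L^2\ge\alpha^3L\ge\sqrt\zeta$. Also $\alpha L\ge\sqrt\zeta\ge6$, so
$$L-k\ge(1-7\alpha/6)L\ge e^{-3\alpha}L.$$
The last inequality holds at $\alpha=0$ and $\alpha=\frac34$, and between them by convexity. Lemma 3 now gives
$$f(L)\le44\,\zeta^{-1/8}f(L-k)\le\zeta^{-1/16}f(L-k).$$

Starting from $L_0\ge r/2$, we can apply this at least $\log(\sqrt\zeta/2)/(3\alpha)\ge(\log\zeta)/(12\alpha)$ times. Moreover, $\zeta^2\ge K^3\cdot\frac{27}{64}\,r/\tau^3\ge er/\tau^3$. As $f\le1$, we obtain
$$f(L_0)\le\exp\left(-\frac{\log^2\zeta}{192\,\alpha}\right)\le\exp\left(-\frac{\Phi}{768K}\right).$$

Given $|\omega|=L_0$, all sets of that size are equally likely. The number of complete sets is thus at most $\binom m{L_0}f(L_0)/P(|\omega|=L_0)$.

The binomial variable $|\omega|$ has mean and mode $L_0$, and variance at most $L_0$. By Chebyshev's inequality, it has mass at least $\frac34$ on a set of at most $5\sqrt{L_0}$ integers. Hence $P(|\omega|=L_0)\ge1/(7\sqrt{L_0})$, and the lemma follows. ∎

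*Proof of part (a) for $h\ge n$.* Every complete set contains a column with exactly one non-zero entry. The matrix $\mathbf A$ has at most $n$ such columns, because no two columns are proportional.

Fix one of them, and delete it together with its row. What remains has $n-1$ rows and $n+h-1\ge(1+\tau)(n-1)$ columns. Lemmas 1(iii), 2 and 4, with $r=n$, give
$$N\le C_0\,n^{3/2}\,G\,e^{-c_0\Phi}.$$
By (1), the power of $n$ can be absorbed by changing the constants. ∎

### 5.3 Stable generating models

For a stable generating model, the roles of $n$ and $h$ can be exchanged.

First consider a matrix $[\,\mathbf I_n\;\mathbf P\,]$, where $\mathbf P$ is $n\times h$. A set of $n$ columns consists of a set $Y$ of columns of $\mathbf P$ and the unit vectors of the rows outside some set $X$, where $|X|=|Y|$. It is complete if and only if $\mathbf P_{X,Y}$ can be permuted to triangular form with non-zero diagonal, the empty submatrix included. One direction is Lemma 1(iii), and the other follows by listing the unit vectors first. Such submatrices correspond to the uniquely restricted matchings of Golumbic et al. (2001).

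The condition is unchanged by transposition. Therefore
$$[\,\mathbf I_n\;\mathbf P\,]\ \text{ and }\ [\,\mathbf I_h\;\mathbf P^T\,]\ \text{ have equally many complete sets.}\tag{6}$$

*Proof of part (a) for stable models with $h<n$.* Each support in $\mathbf A$ is closed under taking descendants in the generating model. Reduce each support to those of its members which have no proper ancestor in it. The column of the observed variable $x_i$ is reduced to $\{i\}$, so the reduced pattern has the form $[\,\mathbf I_n\;\mathbf P\,]$.

Take a complete set of the original pattern, in triangular order, and one of its columns, with pivot $w$. The rows covered by the earlier columns form a set closed under taking descendants. This set contains all other rows of the column, but not $w$. So none of those rows is an ancestor of $w$, and the reduction keeps $w$.

Thus the reduction preserves all pivots, and the set remains complete. By Lemma 2 and (6), $N$ is at most the number of complete sets in a pattern with $h$ rows and $n+h\ge(1+\tau)h$ columns. Apply Lemma 4 with $L_0=r=h$, use $\binom{n+h}h\le2G$, and absorb $\sqrt r$ by (1). ∎

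## 6 Models with many equivalents

### 6.1 Random triangular patterns

We draw supports from the *ideal soliton distribution*, which Luby (2002) introduced for erasure codes. On the non-empty subsets of $\{1,\dots,L\}$ it is given by
$$\mu(S)=\frac1{L^2}\quad\text{if }|S|=1,\qquad \mu(S)=\frac{(d-2)!\,(L-d)!}{L!}\quad\text{if }|S|=d\ge2 .$$
The total mass is $1/L+\sum_{d=2}^L1/(d(d-1))=1$.

Let $P_L$ be the probability that $L$ independent draws form a complete set. In coding terms, this is the probability of decoding with no overhead, a quantity which Hyytiä et al. (2007) optimized over distributions for small $L$. Identity (7) below is Luby's uniform release property, and the random walk estimate is a standard small-deviation argument.

**Lemma 5.** *$P_L\ge e^{-C_1L^{1/3}}$ for all $L\ge1$, with $C_1$ absolute.*

*Proof.* For distinct rows $v_1,\dots,v_t$ with $0\le t<L$, put $D_t=\{v_1,\dots,v_t\}$. Say that $S$ is *released at time $t$ with target $w$* if $S\setminus D_t=\{w\}$ and either $t=0$ or $v_t\in S$. For every $w\notin D_t$,
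$$\mu\{S:\ S\text{ is released at time }t\text{ with target }w\}=\frac1{L(L-t)}.\tag{7}$$
This is immediate for $t=0$. For $t\ge1$, the beta integral shows that the left side is
$$\frac1L\sum_{i=0}^{t-1}\binom{t-1}i\int_0^1u^i(1-u)^{L-2-i}\,du=\frac1L\int_0^1(1-u)^{L-t-1}\,du .$$

*Reduction to a random walk.* Call non-negative integers $a_0,\dots,a_{L-1}$ *admissible* if the sums $W_t=\sum_{i<t}(a_i-1)$ are all non-negative and $W_L=0$. Given such a sequence, do the following for $t=0,\dots,L-1$.

1. Choose $a_t$ rows which have not been chosen before.
2. For each of them, choose a support released at time $t$ with that target.
3. Let $v_{t+1}$ be the smallest row outside $D_t$ chosen so far. It exists because $W_{t+1}\ge0$.

The resulting $L$ supports are distinct and form a complete set, with the targets as pivots.

Different sequences or choices give different families of supports. Indeed, a support chosen at a time $t'>t$ has at least two rows outside $D_t$, namely $v_{t'}$ and its target. So the supports chosen at time $t$ are exactly the members of the family which were not chosen earlier and have one row outside $D_t$. The whole construction can thus be recovered from the family by induction on $t$.

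Each family can be drawn in $L!$ orders, and the targets can be chosen in $L!/\prod_t a_t!$ ways. By (7),
$$P_L\ge L!\sum_{a\text{ admissible}}\frac{L!}{\prod_ta_t!}\prod_t\big(L(L-t)\big)^{-a_t}=\frac{L!}{L^L}\sum_{a\text{ admissible}}\prod_t\frac{(L-t)^{1-a_t}}{a_t!}.$$
Now let the $a_t$ be independent Poisson variables of mean one. Using $L!\ge(L/e)^L$ and $1-a_t=W_t-W_{t+1}$, we get
$$P_L\ge E\left[\mathbf 1_{\{a\text{ admissible}\}}\prod_{t=1}^{L-1}\left(\frac{L-t}{L-t+1}\right)^{W_t}\right].\tag{8}$$

*Keeping the walk low.* We claim that for every $\ell\ge1$, with $R=\lceil\ell^{1/3}\rceil$ and an absolute constant $C_2$,
$$P(0\le W_t\le4R\text{ for all }t\le\ell,\ W_\ell=0)\ge e^{-C_2R}.\tag{9}$$
Each of the steps $-1,0,1$ has probability at least $1/(2e)$. If $\ell<6R$, it suffices to make every step zero.

Otherwise, let the first $2R$ steps be $+1$. Divide the next $\ell-6R$ steps into at most $R$ blocks of length $R^2$, the last possibly shorter. In each block, require the walk to stay within distance $R$ of its starting point. In a full block, require also that the total displacement be non-negative if the starting point is at most $2R$, and non-positive otherwise. Then every block starts in $[R,3R]$ and stays in $[0,4R]$.

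Each of the two requirements for a full block has positive probability for every $R$. By Donsker's theorem, these probabilities have positive limits as $R\to\infty$. So every block succeeds with conditional probability at least some absolute $\delta>0$. In the final $4R$ steps, descend to zero and stay there. The total probability is at least $(2e)^{-6R}\delta^R$, which proves (9).

*Conclusion.* Put $L_i=\lfloor L/2^i\rfloor$ and $t_i=L-L_i$. For each $i$ with $L_i\ge1$, impose the event in (9) on the time interval $[t_i,t_{i+1}]$, and call its parameter $R_i$. These events concern disjoint sets of steps, and together they imply admissibility. We have
$$\prod_{t_i<t<t_{i+1}}\frac{L-t}{L-t+1}=\frac{L_{i+1}+1}{L_i}\ge\frac12,$$
so the $i$th interval contributes at least $2^{-4R_i}$ to the product in (8). Finally,
$$\sum_iR_i\le2\sum_{i\ge0}(L/2^i)^{1/3}\le10L^{1/3}.$$
The lemma follows with $C_1=10(C_2+4\log2)$. ∎

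### 6.2 From patterns to causal models

*Proof of part (b).* Draw $n+h-1$ independent supports $S_j$ from the soliton distribution on $\{1,\dots,n-1\}$. The expected number of complete sets is $GP_{n-1}$. Fix an outcome with at least this many, and hence with at least one.

Let column $j$ of $\mathbf A$ have the entry $1$ in the rows $S_j$, the entry $j$ in row $n$, and zeros elsewhere. Append the $n$th unit vector. The $n+h$ columns are pairwise non-proportional. Each complete set of the drawn pattern, together with the unit vector, is complete for $\mathbf A$.

Formula (2), applied to any one of these sets and with any independent non-gaussian sources, gives a canonical model. By Lemmas 2 and 5 it has $N\ge GP_{n-1}\ge Ge^{-C_1n^{1/3}}$. ∎

*Proof of part (c).* A model with $\mathbf B=\mathbf 0$ is stable, since no directed path has more than one edge. If $s<4r$, then $G\le2^{5r}$ and $r^2/s>r/4$. The claimed bound is then at most one for large $C$, and any canonical $\boldsymbol\Lambda$ will do.

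If $h\ge4n$, construct the $h$ columns of $\boldsymbol\Lambda$ from random supports as in part (b). Some outcome has $N\ge\binom h{n-1}P_{n-1}$.

If $n\ge4h$, let the first $n-2$ rows of $\boldsymbol\Lambda$ be the indicator vectors of independent soliton subsets of $\{1,\dots,h\}$. Let the last two rows be $(1,\dots,1)$ and $(1,2,\dots,h)$, which makes the model canonical. By (6), some outcome has $N\ge\binom{n-2}hP_h$.

In both cases we use
$$\binom ak\Big/\binom{a+d}k=\prod_{i=0}^{k-1}\left(1+\frac d{a-i}\right)^{-1}\ge\exp\left(-\frac{kd}{a-k+1}\right),$$
with $(a,k,d)=(h,n-1,n-1)$ and $(n-2,h,h+1)$ respectively. The denominator on the left is $G$, and the right side is at least $e^{-4r^2/s}$. Lemma 5 completes the proof. ∎

Among canonical models with $\mathbf B=\mathbf 0$, the count depends only on the zeros of $\boldsymbol\Lambda$. Part (c) therefore also holds for generic values of the non-zero coefficients.

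## 7 Future work

Our bounds do not match in all ranges. For $n\le h\le n^{4/3}$, the quantity $\log(G/\max N)$ lies between orders $\Phi$ and $n^{1/3}$. At $h=n$ these are $\log^2n$ and $n^{1/3}$. We expect the latter to be correct, but Lemma 3 forces repeated targets only once the number of queries exceeds the number of rows.

For unstable generating models with $h<n$ we have not improved the binomial upper bound. The possible gain is limited: part (b) for $n\le h^{3/2}$, and part (c) for larger $n$, show that $\max N\ge Ge^{-O(\sqrt h)}$.

All of our results concern the exact distribution. Using Algorithm A on data also requires a reliable estimate of the zeros of the overcomplete basis.

## 8 Conclusions

We have studied how many canonical linear, non-gaussian models can fit one distribution when the candidates are not required to be stable. The bound of Hoyer et al. (2006) can be improved by a superpolynomial factor whenever $h\ge n$ or the generating model is stable. For $h\ge n^{4/3}$ the maximum is $\binom{n+h-1}{h}e^{-\Theta(n^{1/3})}$. The full set of equivalent models can be listed from the ICA basis with polynomial delay.
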